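# Optimal Hölder Exponents for Efficient Compromises in Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q\ge2$ concave quadratic criteria be maximized on a convex polyhedron, and let the efficient set be nonempty. An efficient selection assigns to each attainable least outcome value an efficient outcome dominating it. We show that the best Hölder exponent which can be guaranteed for such a selection on bounded sets is exactly $1/\nu_q$, where $\nu_2,\nu_3,\ldots=1,1,2,3,4,6,8,12,\ldots$. For each $q\ge4$ we construct a problem having, for all small $\sigma>0$, two efficient outcomes at distance $\sqrt2\,\sigma^{\nu_q}$ which cannot be joined by any efficient arc shorter than $\sigma/3$. The leximin selection attains the exponent $1/\nu_q$ in every problem. If at most $p$ criteria are nonaffine, $\nu_q$ is replaced by $\min\{\nu_q,2^{\lfloor p/2\rfloor}\}$.

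**Key words:** Domination problem, Efficient compromise arc, Hölder stability, Leximin, Multicriteria optimization, Quadratic functions

## 1. Introduction

We consider the Convex Quadratic Multicriteria Optimization Problem

$$\mathrm{QMP}:\ \max\{f(x)\mid x\in X\},$$

where $X\subset\mathbb R^n$ is a convex polyhedron and $f_1,\dots,f_q$ are concave quadratic. The efficient set is always assumed to be nonempty. In the *Domination Problem*, a decision maker names a least outcome value $v\in f(X)-\mathbb R^q_+$ and asks for an efficient outcome $z\ge v$. Benson's method [3] answers by maximizing a weighted sum over $X(v):=\{x\in X\mid f(x)\ge v\}$. Guddat and Guerra Vasquez [5] let $v$ run through the segment between two outcomes. A continuous choice of answers along this segment is an *efficient compromise arc*.

Hirschberger [6] showed that the Domination Problem of a QMP depends continuously on $v$, and that any two efficient outcomes are joined by an efficient compromise arc. His results give no modulus of continuity. We ask how good a modulus can be obtained if the method of answering may be chosen freely. In particular, if two decision makers propose nearly the same efficient outcome, how far away may their efficient compromises have to be?

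Several related results are known. Continuity of mappings such as $X(v)$ is treated by Bank et al. [2]. For fixed $v$, Wang and Pang [13] proved an error bound for $X(v)$ with exponent $2^{-d}$, where $d$ is the degree of singularity. Yi, Li and Pong [14] recently obtained the local exponent $2^{-\min\{m,n\}}$ for $m$ convex quadratic inequalities, as a case of a general theory. These bounds measure the distance to one feasible set, and do not say how well an efficient point can be chosen as $v$ varies. It is also known that, in a connected compact semialgebraic set, the length of a shortest path is bounded by a constant times some power of the distance of its ends [9, 11]. The power depends on the set.

We determine the optimal exponent exactly. Set

$$\nu_2=\nu_3=1,\qquad \nu_{2k+2}=2^k\ \ (k\ge1),\qquad \nu_{2k+1}=3\cdot2^{k-2}\ \ (k\ge2),$$

and $\nu(p,q):=\min\{\nu_q,2^{\lfloor p/2\rfloor}\}$. Consider problems with $q$ criteria, at most $p$ of them nonaffine. We first construct a problem in which no method of answering has a Hölder exponent above $1/\nu(p,q)$ (Section 3). The obstruction lies in the efficient outcome set itself, since it applies to all paths in this set. We then show that the leximin rule attains this exponent, on bounded sets, in every problem (Section 4). Thus Lipschitz continuity can be guaranteed if and only if $q\le3$ or $p\le1$. The latter case includes mean-variance problems with any number of further linear criteria.

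For comparison, the arcs of [6] can fail to have any exponent above $2^{1-q}$, whatever the weights (Section 5). Finally, we obtain the optimal exponent for the dependence of efficient decisions on their outcomes (Section 6). Constants may depend on the problem, and we make no claim about running times.

The leximin rule is classical in bargaining [8] and in max-min fair allocation [10]. Its stability under inexact computation was studied by Abernethy, Schapire and Syed [1]. From the theory of error bounds [12, 13] we borrow the chain of inequalities $x_j^2\le x_{j-1}$, and the idea of passing to smaller subspaces at the price of a square root. To our knowledge, the coupling of two chains in Section 3 and the matching estimates in Section 4 are new.

## 2. Preliminaries

### 2.1. NOTATION

Norms are Euclidean, and $[q]:=\{1,\dots,q\}$. A mapping $g$ is *$\theta$-Hölder* if for each bounded subset $V$ of its domain there is $K$ with $\|g(v)-g(v')\|\le K\|v-v'\|^\theta$ on $V$. For set-valued mappings we use the Hausdorff distance.

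Write

$$f_i(x)=-\|L_ix\|^2+\langle c_i,x\rangle+\gamma_i,\qquad Tx:=(L_ix,\langle c_i,x\rangle)_{i\in[q]}.$$

The criterion $f_i$ is constant along the subspace $N_i:=\ker L_i\cap c_i^\perp$. For $S\subset[q]$ put $N_S:=\bigcap_{i\in S}N_i$, with $N_\emptyset=\mathbb R^n$.

We use Hoffman's theorem [7]: for each matrix $A$ there is $K$ such that $\operatorname{dist}(x,\{y\mid Ay\le b\})\le K\|(Ax-b)_+\|$ for all $x$ and all $b$ for which the system is solvable.

### 2.2. MULTICRITERIA OPTIMIZATION

Let $Z:=f(X)$. The set $D:=Z-\mathbb R^q_+$ is convex. For $I\subset[q]$, an outcome $z'$ *dominates $z$ on $I$* if $z_i'\ge z_i$ for all $i\in I$, with at least one strict inequality. If no $z'\in Z$ does so, then $z\in Z$ and its preimages in $X$ are *$I$-efficient*. The $[q]$-efficient outcomes form the set $E(Z)$.

For $q\ge2$ and $0\le p\le q$, let $\mathcal Q(p,q)$ be the class of QMPs with $q$ criteria, at most $p$ of them nonaffine, and $E(Z)\ne\emptyset$.

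DEFINITION 2.1. An *efficient selection* is a mapping $g:D\to E(Z)$ with $g(v)\ge v$ for all $v$. An *efficient compromise arc* between $v^0,v^1\in E(Z)$ is a continuous mapping $\alpha:[0,1]\to E(Z)$ with $\alpha(t)\ge v(t):=(1-t)v^0+tv^1$.

Necessarily $g(v)=v$ on $E(Z)$, and $\alpha$ runs from $v^0$ to $v^1$. The next three lemmas are essentially known (cf. [2, 6, 10]); we include their short proofs.

LEMMA 2.1. *For each bounded $V\subset D$ there is a compact set $X'\subset X$ with $f(X(v))\subset f(X')$ for all $v\in V$. In particular, $f(X(v))$ is compact.*

Proof. The value $f(x)$ depends only on $Tx$. By Hoffman's theorem it suffices to show that $T$ is bounded on $\bigcup_{v\in V}X(v)$. On this set, $\|L_ix\|^2\le\langle c_i,x\rangle+K$. If $\|Tx\|\to\infty$ along a sequence, an accumulation point of $Tx/\|Tx\|$ is a recession direction of the polyhedron $TX$. It therefore equals $Td$ for a recession direction $d$ of $X$. The inequalities give $L_id=0$ and $\langle c_i,d\rangle\ge0$ for all $i$. Since $Td\ne0$, the outcome $f(x+d)$ dominates $f(x)$ for every $x\in X$. This contradicts $E(Z)\neq\emptyset$. □

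LEMMA 2.2. *For each $I\subset[q]$, the set of $I$-efficient points of $X$ is closed.*

Proof. Let $x,y\in X$, let $f(y)$ dominate $f(x)$ on $I$, and put $d:=(y-x)/2$. We have

$$f_i(x+d)=\tfrac12\big(f_i(x)+f_i(y)\big)+\|L_id\|^2. \tag{1}$$

Hence each $i\in I$ satisfies $d\in N_i$ or $f_i(x+d)>f_i(x)$, and the latter occurs at least once. Each linear inequality defining $X$ is constant along $d$ or strict at $x+d$. For all $x'\in X$ near $x$, it follows that $x'+d\in X$ and that $f(x'+d)$ dominates $f(x')$ on $I$. □

We call $z_i-v_i$ the *gain* of criterion $i$, and put $I(z,v,\tau):=\{i\mid z_i-v_i\le\tau\}$.

LEMMA 2.3. *For each $v\in D$ there is exactly one outcome $z=:s(v)$ such that $z\ge v$ and $z$ is $I(z,v,\tau)$-efficient for all $\tau\in\mathbb R$. The mapping $s$ is a continuous efficient selection.*

Proof. Choose $z$ in the compact set $f(X(v))$ so that the vector of gains, sorted increasingly, is lexicographically largest. Suppose $z'\in Z$ dominates $z$ on $I=I(z,v,\tau)$; then $\tau\ge0$. By concavity there is an outcome $z''\ge(1-t)z+tz'$. For small $t>0$, passing to $z''$ lowers no gain in $I$, raises one, and keeps the other gains above $\tau$. This contradicts the choice of $z$.

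Suppose $z\ne z'$ both have the stated property. Among the indices with $z_i\ne z_i'$, choose one minimizing $\tau:=\min\{z_i,z'_i\}-v_i$, and assume $z_i<z_i'$. Then $z'$ dominates $z$ on $I(z,v,\tau)$, which is impossible.

Now let $v^j\to v$ in $D$. By Lemma 2.1, every subsequence has a further subsequence along which suitable preimages $x^j$ of $s(v^j)$ converge to some $x\in X(v)$. Given $\tau$, choose $\tau'>\tau$ below all gains of $f(x)$ that exceed $\tau$. Then $I:=I(f(x),v,\tau)$ equals $I(s(v^j),v^j,\tau')$ for large $j$. By Lemma 2.2, $x$ is $I$-efficient. Thus $f(x)=s(v)$. □

We call $s$ the *leximin selection*.

## 3. A Lower Bound for Efficient Compromises

In the following construction, two competing chains of squares share one demand. Moving the whole demand from one chain to the other changes the outcome very little. Splitting it changes the last criterion by much more.

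THEOREM 3.1. *Let $p\ge2$, $q\ge4$ and $\nu:=\nu(p,q)$. There are $c>0$ and a problem in $\mathcal Q(p,q)$, with bounded $X$ and all coefficients in $\{0,\pm1\}$, such that the following holds. For all small $\sigma>0$ there are $v^0,v^1\in E(Z)$ with $\|v^0-v^1\|=\sqrt2\,\sigma^\nu$ and these properties:*

(i) *Every $z\in E(Z)$ with $z\ge(v^0+v^1)/2$ satisfies $\|z-v^0\|\ge c\sigma$.*

(ii) *Every connected subset of $E(Z)$ containing $v^0$ and $v^1$ has diameter at least $\sigma/3$.*

Proof. It suffices to give, for each $q\ge4$, an example with $\nu=\nu_q$ and $2k$ nonaffine criteria, where $k:=\lfloor(q-1)/2\rfloor$. Indeed, if $q\le2\lfloor p/2\rfloor+1$, this is the required example. Otherwise we take the example with $2\lfloor p/2\rfloor+2$ criteria and append zero criteria.

*The problem.* The variables are $a_1,\dots,a_k,b_1,\dots,b_k,w\in[0,1]$, subject to $w\le a_k$ and $w\le b_k$. Put $a_0=b_0=0$, and take the $2k+1$ criteria

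$$\varphi_j:=a_{j-1}-a_j^2,\qquad \psi_j:=b_{j-1}-b_j^2\qquad(j=1,\dots,k),\qquad w.$$

- If $q=2k+2$, add the criterion $G:=a_k+b_k$.
- If $q=2k+1$, so that $k\ge2$, add the constraint $a_k+b_k=a_{k-1}+b_{k-1}$. In this case write $G:=\varphi_k+\psi_k=a_k+b_k-a_k^2-b_k^2$.

In both cases $G\le a_k+b_k$. Every efficient point has $w=\min\{a_k,b_k\}$. By (1), every efficient outcome has exactly one preimage.

*The two outcomes.* Let $0<\sigma\le2^{-k-2}$. Set all $B_j:=0$, except that $B_{k-1}:=(\sigma-\sigma^2)/2$ for odd $q$. Define recursively

$$A_k:=\sigma,\qquad H_j:=A_j^2-B_j^2,\qquad A_{j-1}:=B_{j-1}+H_j\quad(j\ge2).$$

For even $q$ we get $H_k=\sigma^2$ and $H_{j-1}=H_j^2$. For odd $q$ we get $A_{k-1}+B_{k-1}=\sigma$ and $H_{k-1}=\sigma^3$, and then $H_{j-1}=H_j^2$ for $2\le j\le k-1$. In both cases $H_1=\sigma^{\nu_q}$.

The points $x^0:=(A,B,0)$ and $x^1:=(B,A,0)$ are feasible. Let $v^0,v^1$ be their outcomes. For $j\ge2$, both $\varphi_j$ and $\psi_j$ have the value $A_{j-1}-A_j^2=B_{j-1}-B_j^2$ at both points. Also $G(x^0)=G(x^1)\ge\sigma-\sigma^2$. So the outcomes differ only in $\varphi_1$ and $\psi_1$, and $\|v^0-v^1\|=\sqrt2H_1$.

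To see that $v^0$ is efficient, let $x\in X$ satisfy $f(x)\ge v^0$. Then $a_1\le A_1$ and

$$A_{j+1}^2-a_{j+1}^2\ge A_j-a_j\qquad(1\le j<k). \tag{2}$$

Hence $a_j\le A_j$ for all $j$, and a strict inequality at any index forces $a_k<A_k$. The same holds for $b$ and $B$. Since $B_k=0$, we obtain $b=B$. Now $G(x)$ equals $a_k$ or $a_k-a_k^2$, and both increase strictly on $[0,\sigma]$. So $G(x)\ge G(x^0)$ gives $a_k=\sigma$. Thus $a=A$, $w=0$ and $x=x^0$. By symmetry, $v^1$ is efficient too.

(i) Let $x$ be efficient with $f(x)\ge(v^0+v^1)/2$. Then $A_1^2-a_1^2\ge H_1/2$, and (2) still holds. If $A_j^2-a_j^2\ge2^{-j}H_j$, then

$$A_j-a_j\ge\frac{2^{-j}H_j}{2A_j}\ge2^{-j-1}(A_j-B_j).$$

For $j<k$ the right side is $2^{-j-1}H_{j+1}$, so (2) continues the induction. At $j=k$ we obtain $a_k\le\sigma-2^{-k-1}\sigma$. The midpoint is symmetric in the two chains, so $b_k$ obeys the same bound. Since $a_k+b_k\ge G(x)\ge\sigma-\sigma^2$,

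$$w=\min\{a_k,b_k\}\ge2^{-k-1}\sigma-\sigma^2\ge2^{-k-2}\sigma .$$

The $w$-coordinate of $v^0$ is zero, which proves (i).

(ii) Since $X$ is compact, the unique preimage depends continuously on the efficient outcome. Thus $a_k-b_k$ is a continuous function on $E(Z)$, with opposite signs at $v^0$ and $v^1$. The connected set therefore contains an outcome $z$ whose preimage has $a_k=b_k=w$. The expression $G-2w$ is a linear function of the outcome, of norm at most $\sqrt6$. It is nonpositive at $z$ and at least $\sigma-\sigma^2$ at $v^0$. Hence $\|z-v^0\|\ge(\sigma-\sigma^2)/\sqrt6\ge\sigma/3$. □

COROLLARY 3.1. *Let $\theta>1/\nu(p,q)$. In the problem of Theorem 3.1, no efficient selection is $\theta$-Hölder. Moreover, there is no $K$ such that any two $v^0,v^1\in E(Z)$ are joined in $E(Z)$ by a path of length at most $K\|v^0-v^1\|^\theta$.*

Proof. Compare the values of the selection at $v^0$ and $(v^0+v^1)/2$, using (i). For paths use (ii). In both cases let $\sigma\to0$. □

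In the remaining cases, $p\le1$ or $q\le3$, we have $\nu(p,q)=1$. Exponents above $1$ are already excluded by $f(x)=(x,-x,0,\dots,0)$ on $[0,1]$.

## 4. Hölder Stability of the Leximin Selection

We now show that the examples of Section 3 are the worst possible. The main estimates concern pairs of sequences in an unconstrained problem. We suppress the sequence index, and assume the following until the end of Lemma 4.5.

(H1) $X=\mathbb R^n$, and each index $i$ has a fixed *rank* $\rho_i\in\mathbb R$. The sets $\{i\mid\rho_i\le\tau\}$ are called *initial*.

(H2) $x$ and $y$ are bounded sequences of points that are $I$-efficient for every initial set $I$.

(H3) $\varepsilon$ is a bounded sequence of positive numbers, and $\Delta:=f(y)-f(x)$ satisfies $|\Delta_i-\Delta_l|\le2\varepsilon$ whenever $\rho_i=\rho_l$.

Here $q=1$ is allowed. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Kb$ for a constant $K$, and $a\ll b$ if $a/b\to0$. An estimate $a\lesssim b$ or $a\ll b$ holds as soon as each subsequence has a further subsequence on which it holds. We therefore pass to subsequences freely. In particular, chosen indices are constant, and for sequences $a\ge0$, $b>0$ we may assume that $a\lesssim b$ or $a\gg b$.

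Put $r:=y-x$, $\ell_i:=\|L_ir\|$ and $m_i:=|\Delta_i|+\ell_i^2$. Then

$$\langle\nabla f_i(x),r\rangle=\Delta_i+\ell_i^2,\qquad\langle\nabla f_i(y),r\rangle=\Delta_i-\ell_i^2,\qquad\nabla f_i(x)-\nabla f_i(y)=2L_i^{\mathrm T}L_ir. \tag{3}$$

Since $\Delta_i=\langle c_i,r\rangle-\langle L_i(x+y),L_ir\rangle$, we also have

$$m_i\lesssim\operatorname{dist}(r,N_i)\lesssim|\Delta_i|+\ell_i\lesssim\sqrt{m_i}. \tag{4}$$

We repeatedly use that the distance to an intersection of fixed subspaces is at most a constant times the sum of the distances to them.

DEFINITION 4.1. Let $S\subsetneq[q]$, and let $\eta$ be a bounded positive sequence. The pair $(S,\eta)$ is *admissible* if $\varepsilon+\operatorname{dist}(r,N_S)\lesssim\eta$. For such a pair, put

$$P:=\{i\notin S\mid m_i\lesssim\eta\},\qquad M:=\min\{m_i\mid i\notin S\cup P\},$$

with $M=\infty$ if $S\cup P=[q]$.

By our convention on subsequences, $M\gg\eta$.

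LEMMA 4.1. *Let $(S,\eta)$ be admissible. Then $P\ne\emptyset$. Moreover, every sequence $d\in N_S$ with $\|d-r\|\ll M$ eventually satisfies*

$$\min_{i\in P}\langle\nabla f_i(x),d\rangle\le0\le\max_{i\in P}\langle\nabla f_i(y),d\rangle. \tag{5}$$

Proof. Let $J$ consist of the indices of least rank outside $S$. Some initial set contains $J$ and is contained in $S\cup J$. Moving along $N_S$ does not change the criteria in $S$. So (H2) implies that (5) holds with $J$ in place of $P$, for every $d\in N_S$.

Apply this to the orthogonal projection of $r$ onto $N_S$. By (3), there are $i,l\in J$ with

$$\Delta_i+\ell_i^2\le K\eta,\qquad\Delta_l-\ell_l^2\ge-K\eta .$$

By (H3), all components of $\Delta$ in $J$ are $O(\eta)$, and $\ell_i^2\lesssim\eta$. Thus $i\in P$.

For $j\in J\setminus P$ we have $|\Delta_j|\lesssim\eta\ll M\le m_j$, so $\ell_j^2/m_j\to1$. If $\|d-r\|\ll M$, then (3) gives $\langle\nabla f_j(x),d\rangle>0>\langle\nabla f_j(y),d\rangle$ eventually. These indices can therefore be discarded from $J$, and (5) follows. □

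The next lemma shows that a single criterion never causes the loss of a square root.

LEMMA 4.2. *Let $(S,\eta)$ be admissible and $i\in P$. If $f_i$ is affine or $P=\{i\}$, then $\operatorname{dist}(r,N_{S\cup\{i\}})\lesssim\eta$.*

Proof. In the affine case $\ell_i=0$, and (4) applies. Let $P=\{i\}$, and let $d_0$ be the orthogonal projection of $r$ onto $N_S$. The orthogonal projection of $L_i(r-d_0)$ onto $L_iN_S$ has the form $L_ih$ with $h\in N_S$ and $\|h\|\lesssim\eta$. Then $d:=d_0+h$ satisfies $\|d-r\|\lesssim\eta$ and $L_i(r-d)\perp L_id$. By (3),

$$\langle\nabla f_i(x),d\rangle-\langle\nabla f_i(y),d\rangle=2\|L_id\|^2 .$$

Together with (5), this gives $L_id=0$ and $\langle c_i,d\rangle=\langle\nabla f_i(x),d\rangle=0$. Hence $d\in N_{S\cup\{i\}}$. □

LEMMA 4.3. *Let $(S,\eta)$ be admissible, and let at most $p$ criteria be nonaffine. Then*

$$\|\Delta\|\lesssim\eta^{2^{-j}},\qquad j:=\min\big\{\lfloor(q-|S|-1)/2\rfloor,\ \lfloor p/2\rfloor\big\}.$$

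Proof. Repeat the following procedure.

(a) If $S\cup P=[q]$, stop.

(b) Otherwise, if Lemma 4.2 applies to some $i\in P$, replace $S$ by $S\cup\{i\}$.

(c) Otherwise, replace $(S,\eta)$ by $(S\cup P,\sqrt\eta)$.

The pair remains admissible by Lemma 4.2 and (4). Since $P\neq\emptyset$, the procedure stops. At that point, all $m_i$ are bounded by a constant times the current $\eta$. Each step (c) adds at least two nonaffine criteria to $S$ and leaves at least one criterion outside. So there are at most $j$ such steps. □

For even $q$, this is already the required estimate. For odd $q$, we need to know more about steps (c) with exactly two criteria.

LEMMA 4.4. *Let $(S,\eta)$ be admissible, with $|P|=2$ and $M<\infty$. Let $\Pi$ be the orthogonal projection onto $N_S$. Then*

$$\|\Pi\nabla f_i(x)\|+\|\Pi\nabla f_i(y)\|\lesssim\eta/M,\qquad i\in P.$$

Proof. Let $P=\{1,2\}$, $u_i:=\Pi\nabla f_i(x)$ and $u_i':=\Pi\nabla f_i(y)$. Lemma 4.1, applied to $(S\cup P,\sqrt\eta)$, gives $M\lesssim\sqrt\eta$. Consequently,

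$$\|u_i-u_i'\|\lesssim\ell_i\lesssim\sqrt\eta\lesssim\eta/M,$$

and it suffices to bound $u_1$ and $u_2$.

Suppose that $g:=\|u_2\|\ge\|u_1\|$ and $g\gg\eta/M$. Put $e:=u_2/g$ and $\xi:=\eta/g$. Then

$$\eta\lesssim\xi\ll M,\qquad\langle u_2,e\rangle=g,\qquad\langle u_2',e\rangle/g\to1 .$$

By (3), both $\langle u_2,\Pi r\rangle$ and $\langle u_2',\Pi r\rangle$ are $O(\eta)=O(g\xi)$.

Consider $d:=\Pi r+te$ and $d':=\Pi r+t'e$, where $t,t'=O(\xi)$. Lemma 4.1 applies to both directions, and (3) gives

$$\langle u_i,d\rangle-\langle u_i',d'\rangle=2\ell_i^2+O(\ell_i\xi)+(t-t')\langle u_i,e\rangle,\qquad i=1,2. \tag{6}$$

We claim that $\ell_1\lesssim\xi$.

If $\langle u_1,e\rangle>0$, take $t=-t'=K\xi$, with $K$ so large that $\langle u_2,d\rangle>0>\langle u_2',d'\rangle$. Then (5) implies

$$\langle u_1,d\rangle\le0\le\langle u_1',d'\rangle. \tag{7}$$

Now (6) for $i=1$ gives $\ell_1^2\lesssim\ell_1\xi$, as claimed.

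If $\langle u_1,e\rangle\le0$, choose $t,t'=O(\xi)$ so that $\langle u_2,d\rangle=\langle u_2',d'\rangle=0$. Again (7) holds, since otherwise a slight increase of $t$ or a slight decrease of $t'$ would contradict (5). Let $\kappa:=-\langle u_1,e\rangle/g\in[0,1]$. Add $\kappa$ times equation (6) for $i=2$ to the equation for $i=1$. The terms with $t-t'$ cancel, and we obtain

$$0\ge(2\ell_1^2-K\ell_1\xi)+\kappa(2\ell_2^2-K\ell_2\xi)\ge2\ell_1^2-K\ell_1\xi-K^2\xi^2/8 .$$

This proves the claim.

By the claim and (4), the pair $(S\cup\{1\},\xi)$ is admissible. Since $\xi\ll M$, its set $P$ is $\{2\}$. By Lemma 4.2, $(S\cup\{1,2\},\xi)$ is admissible. Its set $P$ is empty, which contradicts Lemma 4.1. □

LEMMA 4.5. *If $q\ge2$ and at most $p$ criteria are nonaffine, then $\|\Delta\|\lesssim\varepsilon^{1/\nu(p,q)}$.*

Proof. Lemma 4.3 for $(\emptyset,\varepsilon)$ gives the exponent $2^{-\lfloor p/2\rfloor}$, and also the exponent $1/\nu_q$ for even $q$. It remains to obtain $1/\nu_q$ for $q=2k+1$. Suppose instead that

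$$\delta:=\|\Delta\|\gg\varepsilon^{1/\nu_q}.$$

*Step 1: The criteria occur in pairs.* Put $\eta_j:=\varepsilon^{2^{1-j}}$. Since $\nu_q\ge2^{k-1}$, we have $\delta\gg\eta_k$. The procedure of Lemma 4.3, started at $(\emptyset,\varepsilon)$, must therefore make $k$ steps (c). Each of them adds exactly two criteria, and there is no step (b). After renumbering, the successive admissible pairs are $(S_j,\eta_j)$, where $S_j:=\{1,\dots,2j-2\}$. For $j\le k$ their data are

$$P_j=\{2j-1,2j\},\qquad M_j=\min_{i>2j}m_i\gg\eta_j .$$

In particular, $m_i\lesssim\eta_k\ll\delta$ for $i<q$, so $|\Delta_q|/\delta\to1$.

By (H3), no other index has the rank of $q$. No index has a larger rank either. Otherwise, Lemma 4.3 could be applied to the at most $2k$ criteria of rank at most $\rho_q$, which inherit (H1)–(H3), and would give $|\Delta_q|\lesssim\eta_k$. Thus $[2k]$ is an initial set.

*Step 2: The projected gradients are small.* Let $j<k$, and let $i>2j$ attain $M_j$. By (4), the pair $(S_{j+1}\cup\{i\},\sqrt{M_j})$ is admissible. It leaves $2(k-j)$ criteria outside. Lemma 4.3 gives $\delta\lesssim M_j^{2^{j-k}}$, that is, $M_j\gtrsim\delta^{2^{k-j}}$. On the other hand, $\varepsilon\ll\delta^{3\cdot2^{k-2}}$ gives $\eta_j\ll\delta^{3\cdot2^{k-j-1}}$. Therefore

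$$\eta_j/M_j\ll\delta^{2^{k-j-1}}\lesssim\delta\qquad(j<k). \tag{8}$$

For $j=k$, we only use $\eta_k/M_k\to0$.

Assume $x\to x^*$. By Lemma 4.4, $\nabla f_i(x^*)\perp N_{S_j}$ for all $j\le k$ and $i\in P_j$. For these indices it follows that

$$N_{S_j}\cap\ker L_i\subset N_i, \tag{9}$$

and that, for fixed $\omega\in\mathbb R^n$,

$$f_i(x^*+\omega+h)=\text{const}-\|L_i(\omega+h)\|^2,\qquad h\in N_{S_j}. \tag{10}$$

*Step 3: Both points are close to $x^*+N_{[2k]}$.* Let $\hat x$ be either $x$ or $y$. We show by induction that

$$\operatorname{dist}(\hat x-x^*,N_{S_j})\ll\delta,\qquad j=1,\dots,k+1.$$

This is trivial for $j=1$. Let $j\le k$, and write $\hat x=x^*+\omega+h$ with $h\in N_{S_j}$ and $\|\omega\|\ll\delta$. By (9), it suffices to prove $\|L_ih\|\ll\delta$ for both $i\in P_j$.

First let $j<k$, and let $\Pi$ project orthogonally onto $N_{S_j}$. We have $\Pi\nabla f_i(\hat x)=-2\Pi L_i^{\mathrm T}L_i(\omega+h)$. So Lemma 4.4 and (8) give $\|\Pi L_i^{\mathrm T}L_ih\|\ll\delta$. On $N_{S_j}$, the linear mappings $\Pi L_i^{\mathrm T}L_i$ and $L_i$ have the same kernel. Hence $\|L_ih\|\ll\delta$.

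Now let $j=k$ and $P_k=\{i,l\}$, and suppose $\|L_ih\|\gtrsim\delta$. If also $\|L_lh\|\gtrsim\delta$, put $h':=0$. If $\|L_lh\|\ll\delta$, choose $h'\in N_{S_k}$ with $L_lh'=L_lh$ and $\|h'\|\ll\delta$. By (10), passing from $\hat x$ to $x^*+\omega+h'$ eventually increases $f_i$ and does not decrease $f_l$. It leaves the criteria in $S_k$ unchanged. This contradicts the $[2k]$-efficiency of $\hat x$, and completes the induction.

It follows that $\eta:=\varepsilon+\operatorname{dist}(r,N_{[2k]})\ll\delta$. The pair $([2k],\eta)$ is admissible, so Lemma 4.1 gives $|\Delta_q|\le m_q\lesssim\eta\ll\delta$. This contradicts Step 1. □

We return to an arbitrary polyhedron $X$.

THEOREM 4.1. *For every problem in $\mathcal Q(p,q)$, the leximin selection is $1/\nu(p,q)$-Hölder.*

Proof. Let $V\subset D$ be bounded and, without loss of generality, convex. By Lemma 2.1, choose preimages $x(v)$ of $s(v)$, $v\in V$, in a bounded subset of $X$. Divide $V$ into finitely many classes according to two data:

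- the face $F$ of $X$ whose relative interior contains $x(v)$;
- the ordering, including ties, of the gains $s_i(v)-v_i$.

Fix a class, and use its ordering to define the ranks. By Lemma 2.3, $x(v)$ is $I$-efficient in $X$ for every initial $I$. It is then also $I$-efficient in the affine hull of $F$. Indeed, by concavity, a dominating point in this hull would produce dominating points in $F$ near $x(v)$.

Identify the affine hull with a Euclidean space; affine criteria remain affine. For $v\ne v'$ in the class, put $x:=x(v)$, $y:=x(v')$ and $\varepsilon:=\|v-v'\|$. If $\rho_i=\rho_l$, the ties give

$$\Delta_i-\Delta_l=(v_i'-v_i)-(v_l'-v_l).$$

Every sequence of such pairs therefore satisfies (H1)–(H3). By Lemma 4.5, there is $K$ such that

$$\|s(v)-s(v')\|\le K\|v-v'\|^{1/\nu(p,q)}$$

within each class. By continuity of $s$, this extends to the closure of each class in $V$.

For arbitrary $v,v'\in V$, proceed along the segment from $v$ to $v'$. At the current point, choose a class containing later points of the segment arbitrarily close to it. Jump to the last point of the segment in the closure of that class. No class is used twice. Summing over the jumps gives the estimate on $V$, with $K$ multiplied by the number of classes. □

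COROLLARY 4.1. *Every problem in $\mathcal Q(p,q)$ has a $\theta$-Hölder efficient selection if and only if $\theta\le1/\nu(p,q)$. In particular, every problem in this class has an efficient selection that is Lipschitz on bounded sets if and only if $q\le3$ or $p\le1$.*

Proof. Combine Theorem 4.1 with Corollary 3.1 and the remark following it. □

## 5. Application to Benson's Method

Replacing the weighted sum in Benson's method by the leximin selection gives compromise arcs whose length has the optimal worst-case order.

THEOREM 5.1. *Consider a problem in $\mathcal Q(p,q)$, and put $\nu:=\nu(p,q)$. For each bounded $V\subset E(Z)$ there is $K$ such that, for all $v^0,v^1\in V$, the efficient compromise arc $\alpha(t):=s(v(t))$ satisfies*

$$\|\alpha(t)-\alpha(t')\|\le K\big(|t-t'|\,\|v^0-v^1\|\big)^{1/\nu},\qquad \operatorname{length}(\alpha)\le K\|v^0-v^1\|^{1/\nu}.$$

*Neither estimate holds throughout $\mathcal Q(p,q)$ with a larger exponent, whatever efficient compromise arcs are used.*

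Proof. The first estimate follows from Theorem 4.1. The characterization in Lemma 2.3 is a first-order formula over the reals, so $s$ is semialgebraic. The functions $t\mapsto s_i(v(t))$ thus form a semialgebraic family with parameters $(v^0,v^1)$. By the monotonicity theorem and uniform finiteness [4, Chapter 3], each is monotone on the intervals of a partition of $[0,1]$ whose size is bounded independently of the parameters. Applying the first estimate on these intervals bounds the length. Optimality follows from Theorem 3.1 and the remark after Corollary 3.1. □

The arc constructed in [6] fixes weights $\lambda_1,\dots,\lambda_q>0$. Among the maximizers of $\langle\lambda,z\rangle$ on $f(X(v(t)))$, it selects the one of least norm. The usual single chain shows that no choice of weights gives the optimal exponent.

EXAMPLE 5.1. Let $X=[0,1]^{q-1}$ and

$$f(x)=(-x_1^2,\ x_1-x_2^2,\ \dots,\ x_{q-2}-x_{q-1}^2,\ x_{q-1}).$$

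The outcomes $v^0=0$ and $v^1=(-1,0,\dots,0,1)$ are efficient, since the first inequality of $f(x)\ge v^0$ forces $x=0$ along the chain, and the last inequality of $f(x)\ge v^1$ forces $x=(1,\dots,1)$. The point with coordinates $x_j=t^{2^{-j}}$ belongs to $X(v(t))$. Hence every weighted sum maximizer $z(t)$ satisfies

$$\langle\lambda,z(t)\rangle\ge\lambda_qt^{2^{1-q}}-\lambda_1t .$$

Since $z(0)=0$, no such arc is Hölder with an exponent above $2^{1-q}$. The leximin arc has the exponent $1/\nu_q\ge2^{(1-q)/2}$.

## 6. The Level Set Mapping of the Efficient Set

The stability proof in [6] rests on the lower semicontinuity of the level set mapping

$$\Phi(z):=\{x\in X\mid f(x)=z\},\qquad z\in E(Z)$$

(see [6, Theorem 2.4]). We finish with the sharp quantitative form of this property.

THEOREM 6.1. *For every problem in $\mathcal Q(p,q)$, the mapping $\Phi$ is $1/\nu(p,q+1)$-Hölder. No larger exponent holds throughout $\mathcal Q(p,q)$.*

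Proof. For $z\in E(Z)$, equation (1) shows that $T$ has a constant value $\zeta(z)$ on $\Phi(z)$. Thus $\Phi(z)=\{x\in X\mid Tx=\zeta(z)\}$. By Hoffman's theorem, it suffices to prove the Hölder estimate for each coordinate $\zeta_j$ of $\zeta$.

Append the linear criterion $(Tx)_j$. For $z\in E(Z)$, the outcome $(z,\zeta_j(z))$ is efficient in the extended problem, which therefore belongs to $\mathcal Q(p,q+1)$. Let $V\subset E(Z)$ be bounded. By Lemma 2.1, $|\zeta_j|\le R$ on $V$ for some $R$. For $z\in V$, the only extended outcome that is at least $(z,-R)$ is $(z,\zeta_j(z))$. This is consequently the value of the extended leximin selection at $(z,-R)$, and Theorem 4.1 gives the estimate.

For optimality, let $\nu:=\nu(p,q+1)$. If $\nu=1$, use $f(x)=(x,-x,0,\dots,0)$ on $[0,1]$. Otherwise, take the problem of Theorem 3.1 with $q+1$ criteria, and delete $w$ both as a variable and as a criterion. The efficiency argument given there did not use $w$ to determine $a$ and $b$. So $(A,B)$ and $(B,A)$ are the unique preimages of two efficient outcomes. These outcomes have distance $\sqrt2\,\sigma^{\nu}$, while their preimages have distance at least $\sigma$. □
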